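# ON THE LIMIT POINTS OF POSTERIOR MIXTURES IN COMPOUND PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let \(X_i\sim P_{\theta_i}\) be independent, where the \(\theta_i\) are fixed points of a Polish space and \(\{P_\theta\}\) is dominated and \(L_1\) continuous. Suppose that the empirical distributions of the \(\theta_i\) converge to \(\omega_0\). We identify a radius \(r\) such that, for every full support hyperprior, the limit points of the posterior mean of the mixing distribution lie in the Kullback–Leibler ball of radius \(r\) about \(\omega_0\). If \(r>0\), they fill this ball for a generic hyperprior. For compact parameter spaces we find necessary and sufficient conditions for all full support hyperpriors to be consistent uniformly in mean, as in Datta (1991a), and almost surely along every sequence. An example shows that Datta's compound theorem cannot be extended to his weaker empirical Bayes assumption or strengthened to almost sure convergence. For normal means, \(2r\) is the second moment lost in the limit, and we determine the largest limiting regret of full support Bayes compound estimators.

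## 1. Introduction.

In a compound problem [Robbins (1951)] one observes independent \(X_i\sim P_{\theta_i}\) with nonrandom parameters. The role of the unknown prior is played by the empirical distribution \(G_n\) of \(\theta_1,\dots,\theta_n\). A hierarchical Bayesian acts as if the \(\theta_i\) were i.i.d. from some \(\omega\), gives \(\omega\) a hyperprior \(\Lambda\), and computes its posterior mean \(\hat\omega_n\).

Datta (1991a) proved that *every* \(\Lambda\) of full support makes \(P_{\hat\omega_n}\) an \(L_1\) consistent estimator of \(P_{G_n}\), uniformly in the parameter sequence. He assumed a compact parameter space, continuous densities, and uniform integrability of an envelope of the log likelihood ratios (A2). For parameters that really are i.i.d., an integrability condition (A2″) was enough. His Remark 3.2 suggests that the assumptions might be relaxed. We determine how far, and what the posterior does beyond that point.

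Positive results for Bayes compound rules were obtained by Gilliland, Hannan and Huang (1976) for two states, Datta (1991b) for compact exponential families, and Majumdar (1996) for compact Gaussian shifts. Ignatiadis and Kankanala (2026) obtained rates for bounded normal means and hyperpriors built from the Dirichlet process. Under i.i.d. sampling, the standard sufficient condition is that of Schwartz (1965). Wu and Ghosal (2008) verified it for many mixture priors with full support, and Nguyen (2026) showed that Kullback–Leibler approximation by finite normal mixtures requires a second moment. The closest negative results are those of Freedman (1963, 1965): for i.i.d. observations on the integers and a generic pair of truth and prior, the posterior concentrates infinitely often in each nonempty open set.

A fixed parameter sequence allows a continuum of behaviors between those found by Datta and by Freedman. A vanishing fraction of the observations may carry a log likelihood of order \(rn\). A mixing distribution that accounts for these observations can then afford a divergence of up to \(r\) from the rest. When \(G_n\) converges, Theorem 3.1 shows that this describes the worst case exactly. For compact parameter spaces, Theorem 3.2 gives the weakest condition that can replace A2, and Theorem 3.3 gives the strictly stronger condition needed for almost sure convergence.

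For normal means with convergent \(G_n\), all full support Bayes compound estimators are asymptotically optimal if and only if \(G_n\) converges in the quadratic Wasserstein metric. We also give an explicit hyperprior, for a compact family, whose Bayes empirical Bayes rule is asymptotically optimal at every prior while its Bayes compound rule fails along a convergent sequence.

Our lower bounds concern the class of all full support hyperpriors, which is the class in Datta's theorem. They do not assert that a particular choice, such as the Dirichlet process, fails.

Section 2 defines the radius and Section 3 states the general results. Section 4 treats normal means and Section 5 contains the examples. The theorems are proved in Section 6.

## 2. The model and the radius of a sequence.

Let \(\Theta\) be Polish, and let \(P_\theta\) have a jointly measurable density \(p_\theta(x)\) with respect to a \(\sigma\)-finite measure \(\mu\). Write \(\|\cdot\|\) for the \(L_1\) norm and \(Pg\) for \(\int g\,dP\). Throughout we assume

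**(C)** \(\theta\mapsto P_\theta\) is continuous in \(\|\cdot\|\).

By Scheffé's theorem, (C) follows from Datta's assumption A1 that \(p_\theta(x)\) is continuous in \(\theta\) for every \(x\).

Let \(\Omega\) be the space of probabilities on \(\Theta\), and \(\Gamma\) the subset of those with full support. A hyperprior \(\Lambda\) is a probability on \(\Omega\), and \(S_\Lambda\) is its support. Both \(\Omega\) and the space of hyperpriors are Polish under weak convergence. A statement holds for *generic* \(\Lambda\) if it holds on a dense \(G_\delta\) set of hyperpriors. Put \(p_\omega=\int p_\theta\,d\omega\) and
\[
\Delta(\omega_0,\omega)=P_{\omega_0}\log(p_{\omega_0}/p_\omega),\qquad
B(\omega_0,r)=\{\omega:\Delta(\omega_0,\omega)\le r\}.
\]
Thus \(B(\omega_0,\infty)=\Omega\).

For a sequence \(\boldsymbol\theta=(\theta_1,\theta_2,\dots)\), let \(\mathbf P\) and \(\mathbf E\) refer to independent \(X_i\sim P_{\theta_i}\), and write \(A_nf=n^{-1}\sum_{i\le n}f(X_i)\). Since \(p_{G_n}\ge p_{\theta_i}/n\) for \(i\le n\), the following quantities are a.s. well defined:
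\[
L_n(\omega)=A_n\log\frac{p_{G_n}}{p_\omega},\qquad
T_{n,M}(\omega)=A_n\Big(\log\frac{p_{G_n}}{p_\omega}-M\Big)_+,\qquad
N_n(H)=\int_He^{-nL_n}\,d\Lambda .
\]
The posterior is \(\hat\Lambda_n=N_n/N_n(\Omega)\), taken to be the zero measure if \(N_n(\Omega)=0\). Its mean is \(\hat\omega_n=\int\omega\,d\hat\Lambda_n\). The *radius* of \(\boldsymbol\theta\) is
\[
r(\boldsymbol\theta)=\sup_{\gamma\in\Gamma}d(\gamma),\qquad\text{where}\quad
d(\gamma)=\lim_{M\to\infty}\limsup_{n\to\infty}T_{n,M}(\gamma).
\]
It does not involve the hyperprior.

**Proposition 1.** (a) *The map \(\omega\mapsto P_\omega\) is \(L_1\) continuous. For bounded continuous \(h\) on \(\Omega\), the map \(\Lambda\mapsto\int h(\omega)\prod_{i\le n}p_\omega(x_i)\,d\Lambda\) is continuous into \(L_1(\mu^n)\).*

(b) *\(\Gamma\) is a dense \(G_\delta\) in \(\Omega\), and generic hyperpriors have full support.*

(c) *\(P_\theta\ll P_\gamma\) for all \(\theta\in\Theta\) and \(\gamma\in\Gamma\). If \(S_\Lambda=\Omega\), then \(0<N_n(\Omega)<\infty\) a.s.*

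(d) *For \(\gamma\in\Gamma\), \(d(\gamma)\) is a.s. equal to a constant in \([0,\infty]\).*

**Proof.** Part (a) follows from Skorokhod's representation and bounded convergence. For (b), the probabilities charging a given nonempty open set form a dense open set. Intersect these sets over a countable base.

If \(P_\gamma(A)=0\), the continuous function \(\theta\mapsto P_\theta(A)\) has \(\gamma\) integral zero, so it vanishes. For the same reason, the set where \(\int\prod p_\omega(x_i)\,d\Lambda=0\) is null for every \(P_\omega^n\). In particular it is null for \(P_{G_n}^n\), which dominates the law of \((X_1,\dots,X_n)\). The integral is a density, so it is also finite a.e. This proves (c).

Fix \(i\). By (c), \(\log(p_{\theta_i}/p_\gamma)(X_i)<\infty\) a.s. By Markov's inequality and the Borel–Cantelli lemma, \((p_{G_n}/p_{\theta_i})(X_i)\le n^2\) eventually. Omitting finitely many terms from \(T_{n,M}(\gamma)\) therefore leaves its limit superior unchanged, and Kolmogorov's zero–one law gives (d). □

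## 3. Limit points and consistency of the posterior mixture.

**Theorem 3.1.** *Suppose \(G_n\to\omega_0\), and let \(r=r(\boldsymbol\theta)\).*

(a) *If \(S_\Lambda=\Omega\), then a.s. every limit point of \((\hat\omega_n)\) in \(\Omega\) belongs to \(B(\omega_0,r)\). If also \(r=0\), then \(P_{\hat\omega_n}g\to P_{\omega_0}g\) a.s. for each bounded measurable \(g\).*

(b) *If \(r>0\), then for generic \(\Lambda\) the set of limit points of \((\hat\omega_n)\) is a.s. equal to \(B(\omega_0,r)\).*

The next two theorems concern all sequences at once. Let
\[
F_\omega(\theta,u)=P_\theta\{\log(p_\theta/p_\omega)>u\},
\]
and consider the following conditions.

**B1.** For every \(\gamma\in\Gamma\), \(\ \sup_\theta\int_M^\infty F_\gamma(\theta,u)\,du\to0\) as \(M\to\infty\).

**B2.** For every \(\gamma\in\Gamma\), \(\ \int_0^\infty\sup_\theta F_\gamma(\theta,u)\,du<\infty\).

**Theorem 3.2.** *Let \(\Theta\) be compact. Then B1 is necessary and sufficient for*
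\[
\sup_{\boldsymbol\theta}\mathbf E\|P_{\hat\omega_n}-P_{G_n}\|\to0\tag{3.1}
\]
*to hold for every \(\Lambda\) with \(S_\Lambda=\Omega\). If B1 fails, there is a convergent sequence \(\boldsymbol\theta\) along which \(\limsup_n\mathbf E\|P_{\hat\omega_n}-P_{G_n}\|>0\) for generic \(\Lambda\).*

**Theorem 3.3.** *Let \(\Theta\) be compact. Then B2 is necessary and sufficient for*
\[
\|P_{\hat\omega_n}-P_{G_n}\|\to0\quad\text{a.s., for each }\boldsymbol\theta,\tag{3.2}
\]
*to hold for every \(\Lambda\) with \(S_\Lambda=\Omega\). If B2 fails, there is a convergent sequence \(\boldsymbol\theta\) along which, for generic \(\Lambda\), a.s. every point of \(\Omega\) is a limit point of \((\hat\omega_n)\).*

**Remark 3.1.** Put \(h_\theta=\sup_{\theta'}|\log(p_\theta/p_{\theta'})|\), and define \(h_\omega\) in the same way for mixtures. Datta's A2 is \(\sup_\theta P_\theta(h_\theta-M)_+\to0\). For full support hyperpriors, his A2″ is \(P_\omega h_\omega<\infty\) for all \(\omega\). Since \(\log(p_\theta/p_\gamma)\le h_\theta\), A2 implies B1, so Theorem 3.2 contains his Theorem 3.1. Unlike A2, conditions B1 and B2 do not force mutual absolute continuity.

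## 4. Applications.

In this section \(\Theta=\mathbb R\), \(P_\theta=N(\theta,1)\) and \(G_n\to\omega_0\). Put
\[
v=\lim_{M\to\infty}\limsup_n\int(\theta^2-M)_+\,dG_n .
\]
If \(v<\infty\), then \(\int\theta^2d\omega_0<\infty\) and \(v=\limsup_n\int\theta^2dG_n-\int\theta^2d\omega_0\). Hence \(v=0\) means that \(G_n\to\omega_0\) in the quadratic Wasserstein metric.

### 4.1. Estimation of the mixing distribution.

**Theorem 4.1.** *The radius is \(v/2\). Consequently, \(\hat\omega_n\to\omega_0\) a.s. for every full support hyperprior if and only if \(v=0\).*

For instance, fix \(0<v<\infty\), and let \(\theta_i=(2vj)^{1/2}\) if \(i=j^2\) and \(\theta_i=0\) otherwise. This sparse sequence has \(\omega_0=\delta_0\) and radius \(v/2\). For generic \(\Lambda\), the point mass \(\delta_m\) is a limit point of \((\hat\omega_n)\) exactly when \(m^2\le v\).

### 4.2. The compound estimation problem.

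Under squared error loss, let \(\tau_\omega(x)=\int\theta p_\theta(x)\,d\omega/p_\omega(x)\) be the component Bayes rule and \(R(\omega)\) its Bayes risk. The Bayes compound estimator and its risk are
\[
\hat\theta_{n,i}=\int\tau_\omega(X_i)\,d\hat\Lambda_n(\omega),\qquad
R_n(\Lambda)=\mathbf E\,n^{-1}\sum_{i\le n}(\hat\theta_{n,i}-\theta_i)^2 .
\]
Its limiting regret along \(\boldsymbol\theta\) is \(D(\Lambda)=\limsup_n\{R_n(\Lambda)-R(G_n)\}\). It is asymptotically optimal along \(\boldsymbol\theta\) if \(D(\Lambda)\le0\). Put \(I(\omega_0,\omega)=P_{\omega_0}(\tau_\omega-\tau_{\omega_0})^2\).

**Theorem 4.2.** (a) *If \(v<\infty\) and \(S_\Lambda=\Omega\), then*
\[
D(\Lambda)\le v+\sup_{\omega\in B(\omega_0,v/2)}\{I(\omega_0,\omega)-2\Delta(\omega_0,\omega)\}.\tag{4.1}
\]

(b) *If \(0<v<\infty\), equality holds in (4.1) for generic \(\Lambda\). If \(v=\infty\), then \(D(\Lambda)=\infty\) for generic \(\Lambda\).*

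The right side of (4.1) is at least \(v\), and it vanishes when \(v=0\). This gives the following.

**Corollary 4.1.** *All full support Bayes compound estimators are asymptotically optimal along \(\boldsymbol\theta\) if and only if \(v=0\).*

## 5. Examples.

Below, \(\phi\) is the standard normal density and \(K\) denotes a finite constant whose value may change.

**Example 5.1 (Unequal supports).** If \(\Theta\) or the sample space is finite, then \(p_\theta/p_\gamma\) is bounded for each \(\gamma\in\Gamma\), so B2 holds. This covers the binomial family on \([0,1]\). For the Poisson family on \([0,b]\), we have \(\log(p_\theta/p_\gamma)(x)\le K(1+x^2)\), and \(P_\theta\) is stochastically smaller than \(P_b\). So B2 holds again. Both families satisfy (3.1) and (3.2), although both violate A2.

On the other hand, let \(P_\theta\) be uniform on \((0,\theta)\), \(1\le\theta\le2\). Choose \(\gamma\in\Gamma\) with \(\gamma(2-y,2]\le e^{-1/y}\) for small \(y\). Then \(\log(p_2/p_\gamma)(x)\ge(2-x)^{-1}-\log2\) for \(x\) just below 2, and B1 fails.

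**Example 5.2 (Contaminated normal family).** Let \(\Theta=[0,1/2]\), \(P_0=N(0,1)\), and
\[
P_\theta=(1-w(\theta))N(0,1)+w(\theta)N(1/\theta,1),\qquad\theta>0,
\]
where \(w\) is continuous and increasing, \(w(0+)=0\) and \(0<w\le1/4\). The family satisfies A1. The map \(\omega\mapsto P_\omega\) is one-to-one because normal location mixtures are identifiable. We claim that
\[
\begin{aligned}
w(\theta)=O(\theta^2)&\ \Longrightarrow\ \text{A2}'',\\
w(\theta)=o(\theta^2)&\iff\text{A2}\iff\text{B1},\\
\textstyle\int_0^{1/2}w(\theta)\theta^{-3}\,d\theta<\infty&\iff\text{B2}.
\end{aligned}
\]

Since \(\frac34\phi(x)\le p_\theta(x)\le\phi(0)\), all log likelihood ratios of mixtures are bounded in absolute value by \(x^2/2+\log(4/3)\). The second moments of the \(P_\theta\) are bounded if \(w=O(\theta^2)\), and \(x^2\) is uniformly integrable if \(w=o(\theta^2)\). Also, for \(y\ge2\),
\[
\sup_\theta P_\theta\{|x|>2y\}\le P_0\{|x|>y\}+w(1/y).
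\]
Multiplying by \(y\) and integrating shows that the integral condition implies B2. This proves all the implications from left to right.

Conversely, let \(\gamma\) have density proportional to \(\exp(-\theta^{-4})\). Splitting the integral at \(1/\theta=x^{3/4}\) gives
\[
p_\gamma(x)\le\phi(x-x^{3/4})+Ke^{-x^3},\qquad x\ge1.\tag{5.1}
\]
If \(\theta\) is small and \(w(\theta)\ge\theta^3\), it follows that \(\log(p_\theta/p_\gamma)>1/(4\theta^2)\) on \(\{|x-1/\theta|\le1\}\). Hence, for all small \(\theta\),
\[
F_\gamma\big(\theta,1/(4\theta^2)\big)\ge w(\theta)/2-\theta^3 .
\]
The supremum in B1 is therefore at least \(\limsup_{\theta\to0}w(\theta)/(8\theta^2)\) for every \(M\). The substitution \(u=1/(4\theta^2)\) shows that B2 implies the integral condition. The claim follows.

For \(w(\theta)=\theta^2/\log(e/\theta)\), all of Datta's assumptions hold, so (3.1) holds. Yet by Theorem 3.3 there is a convergent parameter sequence along which \((\hat\omega_n)\) is a.s. dense in \(\Omega\) for generic \(\Lambda\). His compound theorem thus has no almost sure version.

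For \(w(\theta)=\theta^2\), A2″ holds and (3.1) fails for generic \(\Lambda\). So A2″ cannot replace A2. The next example exhibits this failure without a category argument.

**Example 5.3 (Convergence to a wrong limit).** Take \(w(\theta)=\theta^2\) and \(\theta_i=\frac12i^{-1/4}\), so that \(G_n\to\delta_0\). Let \(\lambda\) be uniform on \([0,1/2]\), and let \(\Lambda_k\) be the Dirichlet process whose parameter is Lebesgue measure on \([1/k,1/2]\). The support of \(\Lambda_k\) consists of all probabilities on that interval [Ferguson (1973)]. Hence
\[
\Lambda=\tfrac12\delta_\lambda+\tfrac12\sum_{k\ge3}\pi_k\Lambda_k,\qquad\pi_k\propto e^{-k^5},
\]
has full support. We show that \(\hat\Lambda_n\{\lambda\}\to1\) a.s.

Write \(X_i=Z_i/\theta_i+\xi_i\), with independent \(Z_i\sim\text{Bernoulli}(\theta_i^2)\) and \(\xi_i\sim N(0,1)\). Kolmogorov's strong law gives \(\sum_{i\le n}Z_i\theta_i^{-2}\sim n\) and \(\sum_{i\le n}Z_i=O(n^{1/2})\). Since \(\xi_i=O(\sqrt{\log i})\), we have a.s.
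\[
\sum_{i\le n}Z_iX_i^2\sim n,\qquad S_n:=\sum_{i\le n}Z_i|X_i|=O(n^{3/4}).
\]
The variables \(Y_{n,k}=\int\prod_{i\le n,Z_i=0}(p_\omega/\phi)(X_i)\,d\Lambda_k\) have mean one, so \(\sum_{n,k}Y_{n,k}/(nk)^2<\infty\) a.s. Under \(\Lambda_k\) we have \(p_\omega(x)/\phi(x)\le e^{k|x|}\). Therefore
\[
\sum_k\pi_k\int\prod_{i\le n}\frac{p_\omega}{\phi}(X_i)\,d\Lambda_k
\le O(n^2)\sum_kk^2e^{kS_n-k^5}\le\exp\{O(n^{15/16})\}.
\]
On the other hand, \(p_\lambda\ge\frac34\phi\) everywhere, and for \(x\ge2\),
\[
p_\lambda(x)\ge2\int_x^{x+1}y^{-4}\phi(x-y)\,dy\ge x^{-4}/K.
\]
Thus \(\sum_{i\le n}\log(p_\lambda/\phi)(X_i)\ge n\{\frac12-\log\frac43-o(1)\}\), which eventually exceeds \(n/5\). This proves the assertion.

For squared error estimation of \(\theta\), the risk of the Bayes compound rule consequently tends to \(\int\tau_\lambda^2\phi\,dx>0\), whereas \(R(G_n)\to0\). The Bayes empirical Bayes rule for the same \(\Lambda\) is asymptotically optimal at every \(\omega\in\Omega\), by Corollary 4.1 of Datta (1991a). That corollary requires compactness, full support, A1, A2″, identifiability, and continuity in \(\omega'\) of the risk of \(\tau_{\omega'}\) under each \(\omega\). The last condition holds here by bounded convergence.

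## 6. Proofs.

We bound the numerator and denominator of the posterior separately, as in Schwartz (1965). The category argument follows the plan of Freedman (1965). Inequality (6.1) is a familiar device in compound problems [see Jiang and Zhang (2009)]. Mixing with the true distribution to bound a likelihood ratio goes back at least to Pfanzagl (1988). We also use the Donsker–Varadhan formula
\[
\Delta(G,\omega)=\sup\{P_Gg-\log P_\omega e^g:\ g\text{ bounded and measurable}\}.
\]

For \(f\ge0\), the inequality between arithmetic and geometric means gives
\[
\mathbf E\prod_{i\le n}f(X_i)\le(P_{G_n}f)^n.\tag{6.1}
\]

**Lemma 6.1.** *Let \(g_n\) be nonrandom and uniformly bounded, let \(q\) be a density, and let \(M\ge0\). Almost surely:*

(a) \(A_ng_n-P_{G_n}g_n\to0\);

(b) \(\liminf_n A_n\min\{\log(p_{G_n}/q),M\}\ge-e^{-M}\);

(c) \(\limsup_n A_n(\log(q/p_{G_n})-M)_+\le e^{-M}\);

(d) \(\limsup_n n^{-1}\sum_{i\le n}(\log(p_{G_n}/p_{\theta_i})(X_i)-M)_+\le e^{-M}\).

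**Proof.** Part (a) follows from Hoeffding's inequality and the Borel–Cantelli lemma. For (b), (c) and (d), take the products over \(i\le n\) of
\[
\max\{q/p_{G_n},e^{-M}\},\qquad\max\{1,e^{-M}q/p_{G_n}\},\qquad\max\{1,e^{-M}p_{G_n}/p_{\theta_i}\},
\]
respectively, evaluated at \(X_i\). Each product has mean at most \((1+e^{-M})^n\), by (6.1) in the first two cases and directly in the third. So a.s. each is eventually at most \(n^2(1+e^{-M})^n\). □

**Lemma 6.2.** (a) *Let \(|g|\le a\) and \(H_n(g,s)=\{\omega:P_{G_n}g-\log P_\omega e^g>s\}\). For all \(\Lambda\), \(\boldsymbol\theta\) and \(\varepsilon>0\),*
\[
\mathbf P\{N_n(H_n(g,s))>e^{-n(s-2\varepsilon)}\}\le e^{-n\varepsilon}+e^{-n\varepsilon^2/(2a^2)}.
\]

(b) *If \(\Theta\) is compact and \(\delta>0\), there are \(b>0\) and \(K\) such that, for all \(\Lambda\), \(\boldsymbol\theta\) and \(n\),*
\[
\mathbf P\big\{N_n\{\omega:\|P_\omega-P_{G_n}\|\ge\delta\}>e^{-nb}\big\}\le Ke^{-nb}.
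\]

**Proof.** By (6.1) with \(f=e^gp_\omega/p_{G_n}\),
\[
\mathbf E\big[e^{nA_ng}N_n(H_n(g,s))\big]\le\int_{H_n(g,s)}(P_\omega e^g)^n\,d\Lambda\le e^{n(P_{G_n}g-s)} .
\]
The inequalities of Markov and Hoeffding now give (a). The compact set \(\{(G,\omega):\|P_G-P_\omega\|\ge\delta\}\) is covered by the open sets \(\{P_Gg-\log P_\omega e^g>s\}\), with \(g\) bounded and \(s>0\). Apply (a), with \(\varepsilon=s/3\), to the members of a finite subcover to get (b). □

The next two lemmas turn a tail bound for individual \(\gamma\in\Gamma\) into a likelihood bound on an open subset of \(\Omega\). Every full support hyperprior must charge that subset.

**Lemma 6.3.** *Let \(\Phi_k(\omega)\) be one of*
\[
\mathbf P\Big\{\sup_{n\ge k}T_{n,k}(\omega)>s\Big\},\qquad
\sup_\theta\int_k^\infty F_\omega(\theta,u)\,du,\qquad
\int_k^\infty\sup_\theta F_\omega(\theta,u)\,du .
\]
*If \(\Phi_k(\gamma)\to0\) for every \(\gamma\in\Gamma\), then for each \(\varepsilon>0\) there are \(k\) and a nonempty open \(U\subset\Omega\) with \(\Phi_k\le\varepsilon\) on \(U\).*

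**Proof.** If \(\omega_j\to\omega\), then \(p_{\omega_j}\to p_\omega\) a.e. along a subsequence. Fatou's lemma therefore shows that each \(\Phi_k\) is lower semicontinuous. The closed sets \(\{\Phi_k\le\varepsilon\}\) cover the dense \(G_\delta\) set \(\Gamma\). By Baire's theorem, one of them has an interior point. □

**Lemma 6.4.** *Given \(M\ge0\) and \(\varepsilon>0\), there are \(c>0\) and \(K\) with the following property. For every \(\omega_0\) and every nonempty open \(U\subset\Omega\), there is a nonempty open \(V\) such that each \(\omega\in V\) has a corresponding \(\omega'\in U\) satisfying*
\[
\Big(\log\frac{p_G}{p_\omega}\Big)_+\le K\Big(1-\frac{p_\omega}{p_G}\Big)_++\Big(\log\frac{p_G}{p_{\omega'}}-M\Big)_+\quad\text{on }\{p_G>0\}\tag{6.2}
\]
*for all \(G\in\Omega\). If \(\|P_G-P_{\omega_0}\|<c\), the first term on the right has \(P_G\) mean at most \(\varepsilon\).*

**Proof.** Put \(M'=M+\log(1/c)\) and \(K=1+M'\), with \(c<1/2\) so small that \(3cK\le\varepsilon\). Take a finitely supported \(\omega_1=\sum a_j\delta_{t_j}\) in \(U\), with all \(a_j>0\). Choose disjoint open balls \(O_j\ni t_j\) so small that \(\sum a_j\rho_j\in U\) whenever each \(\rho_j\) is a probability on \(O_j\). The open set
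\[
V=\{\omega:\ \omega(O_j)>ca_j\text{ for all }j,\ \ \|P_\omega-P_{\omega_0}\|<5c\}
\]
contains \((1-2c)\omega_0+2c\omega_1\). For \(\omega\in V\), the probability \(\omega'=\sum a_j\omega(\cdot\mid O_j)\) lies in \(U\), and \(\omega\ge c\omega'\).

Now (6.2) follows from \(y\le(1+M')(1-e^{-y})+(y-M')_+\), which holds for \(y\ge0\). The mean in question is \(K\|P_G-P_\omega\|/2\le3cK\). □

**Lemma 6.5.** *If \(G_n\to\omega_0\) and \(S_\Lambda=\Omega\), then \(\liminf_n n^{-1}\log N_n(\Omega)\ge-r(\boldsymbol\theta)\) a.s.*

**Proof.** Assume that the radius is finite, and fix \(s>r(\boldsymbol\theta)\) and \(\varepsilon>0\). By the definition of the radius, the first choice of \(\Phi_k\) in Lemma 6.3 tends to zero on \(\Gamma\). Take \(k\) and \(U\) from that lemma, and \(V\) from Lemma 6.4 with \(M=k\). By (6.2) and Lemma 6.1(a),
\[
\mathbf P\{\limsup_nL_n(\omega)\le s+\varepsilon\}\ge1-\varepsilon,\qquad\omega\in V.
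\]
By Fubini's theorem, the set \(\{\omega\in V:\limsup_nL_n(\omega)\le s+\varepsilon\}\) has positive \(\Lambda\) measure with probability at least \(1-\varepsilon\). On that event, Fatou's lemma gives \(e^{n(s+2\varepsilon)}N_n(\Omega)\to\infty\). Let \(\varepsilon\downarrow0\) and \(s\downarrow r(\boldsymbol\theta)\). □

We turn to the lemmas for the lower bounds.

**Lemma 6.6.** *For open \(W\subset\Omega\), both of the following are \(G_\delta\) sets:*
\[
\{\Lambda:\limsup_n\hat\Lambda_n(W)=1\text{ a.s.}\},\qquad\{\Lambda:\limsup_n\mathbf E\hat\Lambda_n(W)=1\}.
\]

**Proof.** Let \(\Lambda^j\to\Lambda\), and take continuous \(0\le h_l\uparrow1_W\). By Proposition 1(a), along a diagonal subsequence the integrals in that proposition converge a.e. for every \(n\) and every \(h\in\{1,h_1,h_2,\dots\}\). Along it, \(\liminf_j\hat\Lambda_n^j(W)\ge\hat\Lambda_n(W)\) for all \(n\), a.s. By Fatou's lemma, \(\mathbf E\sup_{n\ge k}\hat\Lambda_n(W)\) and \(\sup_{n\ge k}\mathbf E\hat\Lambda_n(W)\) are lower semicontinuous in \(\Lambda\). The two sets are obtained by requiring the respective function to exceed \(1-1/k\) for every \(k\). □

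**Lemma 6.7.** *Let \(G_n\to\omega_0\) and \(\gamma\in\Gamma\). Suppose the open set \(W\) contains an \(\omega\) with \(\Delta(\omega_0,\omega)<s<\infty\). Then, for each \(\Lambda\) in a dense set, there is an \(M\) such that*
\[
(1-\hat\Lambda_n(W))\,1\{T_{n,M}(\gamma)>s\}\to0\quad\text{a.s.}
\]

**Proof.** Choose \(t\in(0,1)\) with \(\omega^*=(1-t)\omega+t\omega_0\in W\). By convexity, \(\Delta(\omega_0,\omega^*)=s-4\varepsilon\) for some \(\varepsilon>0\). The probabilities \(\omega_n^*=(1-t)\omega+tG_n\) converge to \(\omega^*\), so they lie in \(W\) for all \(n\ge m\), say.

The functions \(g_n=\max\{\log(p_{G_n}/p_{\omega_n^*}),-a\}\), set equal to \(-a\) where \(p_{G_n}=0\), take values in \([-a,\log(1/t)]\). They converge in \(P_{\omega_0}\) measure to \(g=\max\{\log(p_{\omega_0}/p_{\omega^*}),-a\}\). Thus \(A_ng_n\to P_{\omega_0}g\) a.s., by Lemma 6.1(a). Taking \(a\) large, we get
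\[
L_n(\omega_n^*)\le s-3\varepsilon\quad\text{eventually, a.s.}\tag{6.3}
\]

Probabilities bounded by a multiple of \(\gamma\) are dense in \(\Omega\), since any point mass can be approximated by conditioning \(\gamma\) on a small ball. Let \(\Lambda_0\) be supported on finitely many of them, all at most \(C\gamma\). Choose \(M_0\) with \(e^{-M_0}<\varepsilon\), and put \(M=M_0+\log C\). Every atom \(\omega'\) of \(\Lambda_0\) has \(T_{n,M_0}(\omega')\ge T_{n,M}(\gamma)\). So Lemma 6.1(b) gives
\[
L_n(\omega')\ge T_{n,M}(\gamma)-\varepsilon\quad\text{eventually, a.s.}\tag{6.4}
\]

As \(\Lambda_0\) and \(\eta\in(0,1)\) vary, the hyperpriors
\[
\Lambda=(1-\eta)\Lambda_0+\eta\sum_{n\ge m}\frac m{n(n+1)}\,\delta_{\omega_n^*}
\]
form a dense set. By (6.3) and (6.4), for all large \(n\) with \(T_{n,M}(\gamma)>s\), we have \(1-\hat\Lambda_n(W)\le\eta^{-1}n(n+1)e^{-2n\varepsilon}\). □

**Proof of Theorem 3.1.** (a) Assume \(r<\infty\). For bounded \(g\) and \(s>r\), Lemmas 6.2(a) and 6.5 give \(\hat\Lambda_n(H_n(g,s))\to0\) a.s. Hence
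\[
\liminf_nP_{\hat\omega_n}e^g\ge\exp(P_{\omega_0}g-r)\quad\text{a.s.}\tag{6.5}
\]
The complement of \(B(\omega_0,r)\) is the union of the open sets \(\{\omega:P_\omega e^g<\exp(P_{\omega_0}g-r)\}\). By separability, countably many of them cover it. By (6.5), a.s. none of these contains a limit point.

If \(r=0\) and \(|g|\le1\), apply (6.5) to \(tg\) with \(|t|\le1\). Since \(e^{tg}\le1+tg+t^2\), we get \(\liminf_nt(P_{\hat\omega_n}g-P_{\omega_0}g)\ge-t^2\). Let \(t\) tend to zero from each side.

(b) Let \(W\) belong to a countable base of \(\Omega\) and meet \(B(\omega_0,r)\). Since
\[
\Delta(\omega_0,(1-t)\omega+t\omega_0)\le\min\{(1-t)\Delta(\omega_0,\omega),\log(1/t)\},\tag{6.6}
\]
the set \(W\) contains an \(\omega\) with \(\Delta(\omega_0,\omega)<r\). Choose \(s\) and \(\gamma\in\Gamma\) with \(\Delta(\omega_0,\omega)<s<d(\gamma)\). For every \(M\), a.s. \(T_{n,M}(\gamma)>s\) infinitely often. By Lemmas 6.6 and 6.7, \(\limsup_n\hat\Lambda_n(W)=1\) a.s. for generic \(\Lambda\).

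Intersect over these \(W\). For generic \(\Lambda\), a.s. each \(\omega\in B(\omega_0,r)\) admits a subsequence along which \(\hat\Lambda_n\to\delta_\omega\), and hence \(\hat\omega_n\to\omega\). Part (a) excludes all other limit points. □

**Proof of Theorem 3.2.** Put \(J_M(G,\omega)=P_G(\log(p_G/p_\omega)-M)_+\). Then \(J_M(\delta_\theta,\omega)=\int_M^\infty F_\omega(\theta,u)\,du\). The function \(y\mapsto y(\log(y/z)-M)_+\) is convex, so \(J_M(G,\omega)\le\sup_\theta J_M(\delta_\theta,\omega)\).

*Sufficiency.* Fix \(\delta>0\), take \(b\) from Lemma 6.2(b), and let \(0<\varepsilon<b\). Lemma 6.3 gives \(k\) and \(U\) such that \(J_k(G,\omega')\le\varepsilon^2\) for all \(G\in\Omega\) and \(\omega'\in U\). Apply Lemma 6.4 with \(M=k\) and \(\varepsilon^2\) in place of \(\varepsilon\). Cover the compact set \(\{P_G:G\in\Omega\}\) by finitely many balls of radius \(c\) centered in it. Let \(V_1,\dots,V_m\) correspond to their centers, and put \(\beta=\min_l\Lambda(V_l)>0\).

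If \(P_{G_n}\) is in the \(l\)th ball, then (6.2) gives \(\mathbf E(L_n(\omega))_+\le2\varepsilon^2\) for \(\omega\in V_l\). By Jensen's inequality,
\[
N_n(\Omega)\ge\beta\exp\Big\{-n\int(L_n)_+\,d\Lambda(\cdot\mid V_l)\Big\}.
\]
By Markov's inequality, this is at least \(\beta e^{-n\varepsilon}\) with probability at least \(1-2\varepsilon\). Hence, for all \(\boldsymbol\theta\),
\[
\mathbf E\|P_{\hat\omega_n}-P_{G_n}\|\le\delta+2\{2\varepsilon+Ke^{-nb}+\beta^{-1}e^{-n(b-\varepsilon)}\},
\]
and (3.1) follows.

*Necessity.* If B1 fails for \(\gamma\), there are \(s>0\) and \(t_j\in\Theta\) with \(J_j(\delta_{t_j},\gamma)>4s\). By compactness and monotonicity in \(M\), we may assume \(t_j\to t\). Put \(\theta_i=t_j\) for \(n_{j-1}<i\le n_j\). Here \(n_0=0\), and \(n_j\ge2n_{j-1}\) is so large that the average of \((\log(p_{t_j}/p_\gamma)(X_i)-j)_+\) over this block exceeds \(2s\) with probability at least \(1-1/j\). Since \(G_{n_j}\ge\delta_{t_j}/2\),
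\[
\mathbf P\{T_{n_j,M}(\gamma)>s\}\to1\quad\text{for every }M.
\]
Also \(G_n\to\delta_t\).

The \(P_\theta\) are not all equal, since B1 fails. By (6.6), there is an \(\omega\) with \(\Delta(\delta_t,\omega)<s\) and \(a=\|P_\omega-P_t\|>0\). Let \(W=\{\omega':\|P_{\omega'}-P_\omega\|<a/2\}\). Lemmas 6.6 and 6.7 give \(\limsup_n\mathbf E\hat\Lambda_n(W)=1\) for generic \(\Lambda\). For these \(\Lambda\), \(\limsup_n\mathbf E\|P_{\hat\omega_n}-P_{G_n}\|\ge a/2\). □

**Proof of Theorem 3.3.** *Sufficiency.* Fix \(\varepsilon\in(0,1)\), and take \(k\) and \(U\) from Lemma 6.3 with the third choice of \(\Phi_k\). For \(\omega'\in U\), the independent variables \((\log(p_{\theta_i}/p_{\omega'})(X_i)-k)_+\) are all stochastically dominated by one variable of mean at most \(\varepsilon\). By quantile coupling and the strong law, their averages have limit superior at most \(\varepsilon\) a.s. With \(M=k+\log(1/\varepsilon)\), Lemma 6.1(d) then gives \(\limsup_nT_{n,M}(\omega')\le2\varepsilon\) a.s.

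Apply Lemma 6.4 with this \(M\) and \(\varepsilon\), and take a finite cover and sets \(V_l\) as in the preceding proof. Along those \(n\) for which \(P_{G_n}\) lies in the \(l\)th ball, (6.2) and Lemma 6.1(a) give \(\limsup L_n(\omega)\le3\varepsilon\) a.s. for each \(\omega\in V_l\). Fubini's theorem and Fatou's lemma give \(e^{4n\varepsilon}N_n(\Omega)\to\infty\) a.s. along each such subsequence, and hence along all \(n\). Since \(\varepsilon\) is arbitrary, Lemma 6.2(b) yields (3.2).

*Necessity.* Suppose \(f(u)=\sup_\theta F_\gamma(\theta,u)\) is not integrable. Since \(f\) is nonincreasing and bounded, \(\sum_nf(jn)=\infty\) for every \(j\). So there are \(a_n\uparrow\infty\) with \(\sum f(na_n)=\infty\). Choose \(t_n\) with \(q_n:=F_\gamma(t_n,na_n)\ge f(na_n)/2\). By compactness, some \(t\) satisfies \(\sum_{n:t_n\in O}q_n=\infty\) for every neighborhood \(O\) of \(t\).

Divide the integers into consecutive finite blocks such that, in the \(j\)th block, the indices with \(\operatorname{dist}(t_n,t)<1/j\) have \(\sum q_n\ge1\). Put \(\theta_n=t_n\) at those indices and \(\theta_n=t\) elsewhere. Then \(\theta_n\to t\). By the second Borel–Cantelli lemma, a.s. \(\log(p_{\theta_n}/p_\gamma)(X_n)>na_n\) infinitely often. For such \(n\),
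\[
T_{n,M}(\gamma)\ge a_n-(M+\log n)/n.
\]
Thus \(r(\boldsymbol\theta)=\infty\), and Theorem 3.1(b) applies. The \(P_\theta\) are not all equal, so (3.2) fails. □

In the remaining proofs \(P_\theta=N(\theta,1)\) and \(\xi_i=X_i-\theta_i\).

**Proof of Theorem 4.1.** Fix \(\eta\in(0,1)\). For any \(\gamma\in\Gamma\), we have \(p_\gamma(x)\ge\gamma[-1,1]\,\phi(|x|+1)\). Hence
\[
\log(p_{G_n}/p_\gamma)(X_i)\le(1+\eta)\theta_i^2/2+K(1+\xi_i^2).
\]
The strong law for the \(\xi_i\) gives \(d(\gamma)\le(1+\eta)v/2\).

Now let \(\gamma\) have density proportional to \(e^{-\theta^4}\), and let \(q\) be the Cauchy density. The bound (5.1) holds for this \(\gamma\), with \(|x|\) in place of \(x\). Therefore \(\log(q/p_\gamma)(X_i)\ge(1-\eta)\theta_i^2/2-K(1+\xi_i^2)\), and
\[
\int\Big(\frac{1-\eta}2\theta^2-3M\Big)_+dG_n\le T_{n,M}(\gamma)+A_n\Big(\log\frac q{p_{G_n}}-M\Big)_++\frac1n\sum_{i\le n}\big(K(1+\xi_i^2)-M\big)_+ .
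\]
Lemma 6.1(c) gives \(d(\gamma)\ge(1-\eta)v/2\). So the radius is \(v/2\).

If \(v=0\), Theorem 3.1(a), applied to a countable convergence determining class, gives \(P_{\hat\omega_n}\to P_{\omega_0}\) weakly a.s. Dividing characteristic functions gives \(\hat\omega_n\to\omega_0\). If \(v>0\), then by (6.6) the ball in Theorem 3.1(b) has more than one point. □

**Proof of Theorem 4.2.** We have \(R(\omega)=1-P_\omega(\tau_\omega-x)^2\) and \(P_\omega(\tau_\omega-x)^4\le3\), because \(x-\tau_\omega(x)\) is a conditional mean of a standard normal variable. Weak convergence of \(\omega\) implies locally uniform convergence of \(\tau_\omega\). Hence \(R(G_n)\to R(\omega_0)\).

For fixed data, \(\hat\theta_{n,i}\) is a ratio of \(\Lambda\) integrals of bounded continuous functions, with positive denominator. By Fatou's lemma, \(R_n\) is lower semicontinuous in \(\Lambda\). Thus \(\{\Lambda:D(\Lambda)\ge y\}\) is a \(G_\delta\) for each \(y\le\infty\).

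Call a hyperprior *simple* if it is supported on finitely many compactly supported probabilities. Simple hyperpriors are dense, and their estimators are bounded. If \(v=\infty\), they all have \(D=\infty\), which settles that case.

Assume now that \(v<\infty\). Put
\[
\ell_\omega=\log\frac{\phi(0)}{p_\omega}\ge0,\qquad C_n(\omega)=A_n\ell_\omega,\qquad Q_n(\omega)=\frac1n\sum_{i\le n}(\tau_\omega(X_i)-\theta_i)^2 .
\]
The posterior has density proportional to \(e^{-nC_n}\) with respect to \(\Lambda\). Abbreviate \(\Delta(\omega_0,\omega)\) and \(I(\omega_0,\omega)\) to \(\Delta(\omega)\) and \(I(\omega)\), and put \(\kappa=P_{\omega_0}\ell_{\omega_0}\). Locally uniformly in \(\omega\), we have \(\ell_\omega\le K(1+x^2)\). So \(P_{\omega_0}\ell_\omega=\kappa+\Delta(\omega)\) is finite and continuous in \(\omega\).

Jensen's inequality, applied to \(e^{(\theta-x)^2/2}\) under the conditional law of \(\theta\) given \(x\), gives the following bound, which is also used by Jiang and Zhang (2009):
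\[
(\tau_\omega(x)-x)^2\le2\ell_\omega(x),\qquad\text{so that}\qquad Q_n\le4C_n+\frac2n\sum_{i\le n}\xi_i^2.\tag{6.7}
\]

We work on an event of probability one on which:

(i) the empirical laws of \((\theta_i,\xi_i)\) converge to \(\omega_0\times N(0,1)\), and \(\xi^2\) is uniformly integrable under them;

(ii) \(A_nx^2-\int\theta^2dG_n\to1\).

Here (i) follows from Hoeffding's inequality and the strong law. For (ii), note that \(n^{-1}\sum\theta_i\xi_i\) is centered normal with variance \(O(1/n)\). Since \(A_nx^2\) is bounded, on the same event:

(iii) if continuous \(f_n\to f\) locally uniformly and \(f_n\le K(1+|x|)\), then \(\limsup A_nf_n\le P_{\omega_0}f\). If \(|f_n|\le K(1+|x|)\), then \(A_nf_n\to P_{\omega_0}f\).

(a) By (ii), and (iii) applied to \(\ell_\omega-x^2/2\), we have \(\limsup C_n(\omega)\le\kappa+\Delta(\omega)+v/2\) for every \(\omega\). The open set \(\{\Delta<\varepsilon\}\) has positive \(\Lambda\) measure. So Fatou's lemma gives \(\int e^{-nC_n}d\Lambda\ge e^{-n(\kappa+v/2+\varepsilon)}\) eventually. Since \((1+y)e^{-ny}\) decreases on \([0,\infty)\),
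\[
\int_{\{C_n>\kappa+v/2+2\varepsilon\}}(1+C_n)\,d\hat\Lambda_n\to0 .
\]
The loss of the Bayes compound estimator is at most \(\int Q_n\,d\hat\Lambda_n\). By (6.7) and a diagonal argument, its limit superior is at most \(\lim Q_n(\omega_n)\) along some subsequence, for some \(\omega_n\) with \(\limsup C_n(\omega_n)\le\kappa+v/2\).

Pass to a further subsequence along which \(\omega_n\) converges vaguely. The limit is nonzero, since otherwise \(C_n(\omega_n)\to\infty\). Write it as \(\beta\omega\), with \(\omega\in\Omega\) and \(0<\beta\le1\). Then \(\tau_{\omega_n}\to\tau_\omega\) and \(\ell_{\omega_n}\to\ell_\omega+\log(1/\beta)\), locally uniformly.

By (i), the terms with \(|X_i|\le a\) contribute at most \(R(\omega_0)+I(\omega)\) to \(\lim Q_n(\omega_n)\). For the other terms,
\[
0\le\limsup A_n(\ell_{\omega_n}1\{|x|>a\})\le\kappa+v/2-P_{\omega_0}(\ell_\omega1\{|x|\le a\}).
\]
The right side tends to \(v/2-\Delta(\omega)\) as \(a\to\infty\). In particular, \(\omega\in B(\omega_0,v/2)\). Also, by (i), \(\lim_a\limsup_nn^{-1}\sum\xi_i^21\{|X_i|>a\}=0\). The first inequality in (6.7) and Minkowski's inequality now give
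\[
\lim Q_n(\omega_n)\le R(\omega_0)+I(\omega)+v-2\Delta(\omega).
\]

It remains to pass from losses to risks. Let \(V=\{\omega:\omega(-1,1)>1/2\}\). The relative entropy of \(\hat\Lambda_n\) with respect to \(\Lambda\) is nonnegative, so
\[
\int C_n\,d\hat\Lambda_n\le-\frac1n\log\int e^{-nC_n}d\Lambda\le\log\frac2{\Lambda(V)}+\frac12A_n(|x|+1)^2 .
\]
By (6.7), the losses are at most \(K(1+n^{-1}\sum\xi_i^2)\), with \(K\) nonrandom. They are therefore uniformly integrable, and (4.1) follows.

(b) Let \(0<v<\infty\), and let \(\rho\) have density \(e^{-|\theta|}/2\). If \(\Delta(\omega)\le v/2\), then by convexity \((1-t-t^2)\omega+t\omega_0+t^2\rho\) has \(\Delta<v/2\) for small \(t>0\). Moreover, \(\Delta\) is continuous and \(I\) is lower semicontinuous. So the supremum in (4.1) may be restricted to those \(\omega\) with \(\Delta(\omega)<v/2\) that dominate a positive multiple of \(\rho\).

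Fix such an \(\omega\) and \(0<u<v-2\Delta(\omega)\). It suffices to show that \(D(\Lambda)\ge I(\omega)+u\) on a dense set of \(\Lambda\), since we can then intersect countably many dense \(G_\delta\) sets.

Restrict \(n\) to a subsequence along which \(\int\theta^2dG_n\to\int\theta^2d\omega_0+v\). If \(\omega'\) has compact support, then \(|\ell_{\omega'}-x^2/2|\le K(1+|x|)\). So (ii) and (iii) give
\[
C_n(\omega')\to\kappa+\Delta(\omega')+v/2\ge\kappa+v/2.\tag{6.8}
\]
Similarly, \(\lim\int(|\theta|-a)_+^2dG_n\ge v\) for each fixed \(a\). For large \(n\) we can therefore choose \(a_n\to\infty\) with \(\int(|\theta|-a_n)_+^2dG_n=u\).

Let \(\omega_n\) be \(\omega\) conditioned on \([-a_n,a_n]\). Integrating over a unit subinterval of \([-a_n,a_n]\) nearest to \(x\), and using the lower bound by a multiple of \(\rho\), we obtain
\[
0\le\ell_{\omega_n}(x)-\tfrac12(|x|-a_n)_+^2\le K(1+|x|).
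\]
The middle expression tends locally uniformly to \(\ell_\omega\). Next, \((|X_i|-a_n)_+\) and \((|\theta_i|-a_n)_+\) differ by at most \(|\xi_i|1\{\max(|X_i|,|\theta_i|)>a_n\}\). Thus \(A_n(|x|-a_n)_+^2\to u\), by (i). By (iii),
\[
C_n(\omega_n)\to\kappa+\Delta(\omega)+u/2=\kappa+v/2-3\varepsilon\tag{6.9}
\]
for some \(\varepsilon>0\).

Because \(|\tau_{\omega_n}|\le a_n\), the indices with \(|\theta_i|>a_n\) contribute at least \(u\) to \(Q_n(\omega_n)\). Apply (i) to the indices with \(|\theta_i|<a\) and \(|\xi_i|<a\), and let \(a\to\infty\). This gives
\[
\liminf Q_n(\omega_n)\ge R(\omega_0)+I(\omega)+u.\tag{6.10}
\]

Let \(\Lambda_0\) be simple, and put \(b=\kappa+v/2-\varepsilon\). Using (6.8), choose \(n_1<n_2<\cdots\) in the subsequence so that \(n_{j+1}\ge\exp(n_j^2)\) and, with probability at least \(1-2^{-j}\), we have \(C_{n_j}>b\) at every atom of \(\Lambda_0\) and at \(\omega_{n_1},\dots,\omega_{n_{j-1}}\). Set
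\[
\Lambda=\Big(1-\sum_jn_j^{-1}\Big)\Lambda_0+\sum_jn_j^{-1}\delta_{\omega_{n_j}}.
\]
Since \(n_1\) can be arbitrarily large, these hyperpriors are dense. Almost surely, for \(n=n_j\) with \(j\) large, (6.9) gives
\[
\int_{\{\omega'\ne\omega_n\}}(1+C_n(\omega'))\,d\hat\Lambda_n(\omega')\le\frac{(1+b)e^{-nb}+2e^{-n^2}}{n^{-1}e^{-n(b-\varepsilon)}}\to0 .
\]
By Jensen's inequality and (6.7), it follows that \(n^{-1}\sum_i(\hat\theta_{n,i}-\tau_{\omega_n}(X_i))^2\to0\) along \((n_j)\). Finally, (6.10) and Fatou's lemma give \(D(\Lambda)\ge I(\omega)+u\). □
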